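# K-Medians Without Knowing the Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Young's greedy algorithm for general (non-metric) $k$-medians is told the target distance $D$, and comes within a factor $1+\epsilon$ of it using about $k\ln n$ sites. We determine what it costs not to be told $D$. An algorithm must then output one ordering of the sites with a short prefix for every possible target.

We give a deterministic polynomial-time algorithm whose ordering has, for every $k$, a prefix of size at most $(e+o(1))\,k\ln n$ with distance no more than that of the best solution of size $k$. The sites may be weighted. If they are unweighted, $D$ is known to within a factor $n^\lambda$, and a constant factor $1+\epsilon$ is allowed in the distance, then $e$ can be replaced by a constant $\beta(\lambda)$ defined by linear programs. For $\lambda\le1$ it equals $(1+\lambda+2\sqrt{1-\lambda+\lambda^2})/3$. Unless P = NP, neither $e$ nor any $\beta(\lambda)$ can be improved.

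## 1 Introduction

A $k$-medians instance has $m$ *sites*, $n$ *elements*, and a distance $\mathrm{dist}(s,u)\in[0,\infty]$ from each site $s$ to each element $u$. We assume every element is at finite distance from some site. For a set $S$ of sites, let $\mathrm{dist}(S,u)=\min_{s\in S}\mathrm{dist}(s,u)$ and $\mathrm{dist}(S)=\sum_u\mathrm{dist}(S,u)$. Let $\mathrm{opt}(k)$ be the least distance of a set of size at most $k$. Let $\Delta\le n$ be the largest number of elements at finite distance from one site.

Young [11] gave a greedy algorithm that reaches distance $(1+\epsilon)D$ within $\lceil k\ln(n+n/\epsilon)\rceil$ sites whenever $\mathrm{opt}(k)\le D$. It does not use $k$. It does use $D$, both to stop and to decide which site comes next. We ask how much this knowledge is worth. If the order of the sites must be fixed when $D$ is known only roughly, or not at all, how many more sites are needed?

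**Weighted and Fractional Variants.** In the *weighted* problem each site has a positive $\mathrm{size}(s)$, and sizes add. In the *unweighted* problem all sizes are 1.

A *fractional solution* $x$ satisfies $0\le x(s,u)\le x(s)$ and $\sum_s x(s,u)=1$, with $x(s,u)=0$ when $\mathrm{dist}(s,u)=\infty$. It has $\mathrm{size}(x)=\sum_s x(s)\,\mathrm{size}(s)$ and $\mathrm{dist}(x)=\sum_{s,u}x(s,u)\,\mathrm{dist}(s,u)$. Let $\mathrm{lp}(k)$ be the least distance of a fractional solution of size at most $k$ that uses only sites of size at most $k$, or $\infty$ if there is none. Then $\mathrm{lp}(k)\le\mathrm{opt}(k)$.

**Approximate Solutions.** An ordering of the sites is *$(c,\alpha)$-competitive* if, for every $k$ and finite $D$ with $\mathrm{opt}(k)\le D$, it has a prefix of distance at most $cD$ and size at most $\alpha k$. It is $(c,\alpha)$-competitive *on the range* $[D_{\min},D_{\max}]$ if this holds for every $D$ in that range. For a random ordering, the size bound refers to the expected size of the shortest prefix of distance at most $cD$.

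**Results.** We find the best constant in front of $\ln n$ that polynomial time allows.

- A $(1,(e+o(1))\ln n)$-competitive ordering can be computed deterministically, even with weights (Guarantee 1). There are also bounds in terms of $\Delta$ and, without weights, $n/k$.
- For unweighted sites, constant $\epsilon>0$, and a given range with $D_{\max}/D_{\min}\le n^\lambda$, we compute an ordering that is $(1+\epsilon,(\beta(\lambda)+o(1))\ln n)$-competitive on the range (Guarantee 2). The function $\beta$ starts at $\beta(0)=1$ and tends to $e$.
- Both constants are optimal unless P = NP, even for unweighted sites and any constant $c$. Randomization does not help unless NP = RP (Theorem 1 and Corollary 1).

| knowledge of $D$ | distance | earlier constant | optimal constant |
|---|---|---|---|
| exact | $(1+\epsilon)D$ | $1$ | $1$ |
| within a factor $\sqrt n$ | $(1+\epsilon)D$ | $3/2$ | $1/2+1/\sqrt3\approx1.077$ |
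| within a factor $n$ | $(1+\epsilon)D$ | $2$ | $4/3$ |
| within a factor $n^\lambda$ | $(1+\epsilon)D$ | $\min\{1+\lambda,4\}$ | $\beta(\lambda)$ |
| none | $D$ | $8$ | $e$ |

*Figure 1: The coefficient of $k\ln n$ for deterministic polynomial-time algorithms, with unweighted sites and constant $\epsilon$. The earlier constants follow from [3, 11, 12]. Optimality assumes P ≠ NP. The first row was known.*

We have no closed form for $\beta(\lambda)$ when $\lambda>1$. Also, unlike the algorithm of [11], ours solve linear programs.

**Method.** The rounding scheme of [11] samples sites from one fractional solution. Ours sample from several, of different sizes. An element is served well if a sample from *any* sufficiently good solution reaches it, so partial samples of different solutions add up. A deterministic algorithm can therefore buy a fraction of a solution, where a randomized one would buy all of it with some probability.

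For the lower bound we build several hard set-cover instances on the same elements, in such a way that partial covers do no better than add up. Both arguments lead to the same linear program.

**Previous Work.** Mettu and Plaxton [8] introduced orderings for metric $k$-medians, approximating the distance rather than the size. Chrobak, Kenyon, Noga and Young [3] studied $(1,\alpha)$-competitive orderings and related them to online bidding. With unlimited time, the best ratio is 4 for deterministic algorithms and $e$ for randomized ones.

In polynomial time, their reduction multiplies the ratio of an algorithm for known $k$ by 4 or by $e$. With Young's recent ratio $1+2\ln(n/k)$ [12], this gives about $8\ln n$ deterministically and $2e\ln n$ in expectation. With [11], it gives about $4\ln n$ and $e\ln n$ but loses $1+\epsilon$ in distance. For a bounded range, one can instead run the algorithm of [11] with $D=D_{\max}$ past its stopping point, which gives about $(1+\lambda)\ln n$. We know of no earlier logarithmic lower bound beyond the $\ln n$ inherited from set cover [4, 5].

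The linear program in Section 3 extends the bidding program of [3]. That paper also observes that randomized bidding can be derandomized for *fractional* medians. We use the filtering of Lin and Vitter [7] and the pipage rounding of Ageev and Sviridenko [1]. The separate treatment of heavily and lightly covered sets comes from work on partial cover [2, 6]. Our reduction adapts those of Feige [5] and Moshkovitz [9], and takes a product over sizes as in the lower bound of [3].

## 2 Incremental K-Medians Algorithm

In this section nothing is known about $D$, and the sites may be weighted. We first describe a rounding scheme and its derandomization, which both of our algorithms use.

**The rounding scheme.** A *penalty* is a function $P(S)=\sum_B v(B)\,[S\cap B=\emptyset]$, given by a list of sets $B$ of sites and values $v(B)\ge0$. Define the ball $B(u,\rho)=\{s:\mathrm{dist}(s,u)\le\rho\}$. For a fractional solution $x$, let $x[u,\rho]=\sum_{s\in B(u,\rho)}x(s,u)$. Then

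$$\min\{\mathrm{dist}(S,u),C\}=\int_0^C[S\cap B(u,\rho)=\emptyset]\,d\rho,\qquad \mathrm{dist}(x)=\sum_u\int_0^\infty(1-x[u,\rho])\,d\rho. \tag{1}$$

In particular, a sum of capped distances is a penalty.

To *sample* a vector $y\ge0$ is to choose each site $s$ independently with probability $\min\{1,y(s)\}$. The sample misses a set $B$ with probability at most $\exp(-\sum_{s\in B}y(s))$. Thus a sample of $\tau x$ misses $B(u,\rho)$ with probability at most $\exp(-\tau x[u,\rho])$.

The scheme runs in phases. Phase $i$ draws an independent sample $R_i$ of a vector $y_i$. Each penalty $P$ has a *window*, which is an interval of phases, and is evaluated on the union of the samples in its window. Let $\mu(P)$ be its expected value.

**Lemma 1.** *Given rational vectors $y_i$ and penalties with windows, one can deterministically compute, in polynomial time, sets $T_i$ such that for every $i$:*

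1. *$\mathrm{size}(T_i)\le\mathrm{size}(y_i)+\max\{\mathrm{size}(s):y_i(s)>0\}$, where an empty maximum is 0.*
2. *With each $R_h$ replaced by $T_h$, the penalties whose windows end by phase $i$ total at most the sum of $\mu(P)$ over the penalties whose windows start by phase $i$.*

**Proof:** The quantity of interest in phase $i$ is $\mathcal Q_i$, the sum of the penalties whose windows start by phase $i$. Suppose $T_1,\dots,T_{i-1}$ are fixed. View the conditional expectation of $\mathcal Q_i$ as a function of the probabilities $q(s)$ used in phase $i$. It is a constant plus a non-negative combination of products $\prod_{s\in B}(1-q(s))$.

While two probabilities $q(s),q(s')$ are fractional, consider changing them by $\delta/\mathrm{size}(s)$ and $-\delta/\mathrm{size}(s')$. This preserves the expected size, and each product is concave in $\delta$. So at one end of the feasible interval the conditional expectation is no larger, and one more probability is integral. If a single fractional probability remains, raise it to 1. The resulting set $T_i$ satisfies part 1, and

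$$E[\mathcal Q_i\mid T_1,\dots,T_i]\le E[\mathcal Q_i\mid T_1,\dots,T_{i-1}]=E[\mathcal Q_{i-1}\mid T_1,\dots,T_{i-1}]+\sum_{P\text{ starting at }i}\mu(P).$$

Part 2 follows by induction, since penalties are non-negative. $\square$

**Deriving the algorithm.** We sample from optimal fractional solutions of slowly increasing size. The target $k$ is served by the solutions of size between about $k$ and $ek$. Let $N(k)=\Delta$ in the weighted case and $N(k)=\max\{1,n/k\}$ in the unweighted case. Figure 2 gives the algorithm.

> **input:** an instance and an integer $p\ge2$.
>
> 1. Let $r=1+1/p$. Let $k_1<k_2<\cdots$ be those numbers $r^i\min_s\mathrm{size}(s)$, for $i=0,1,\dots$, at which lp is finite. Let $J$ be the first index with $k_J\ge n\max_s\mathrm{size}(s)$.
> 2. For $i=1,\dots,J+p-1$, let $x_i$ attain $\mathrm{lp}(k_i)$. Choose a rational $L_i\in[\ln N(k_i),\,\ln N(k_i)+1]$ and set $y_i=L_ix_i/(p-1)$.
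> 3. For $j=1,\dots,J$, let $\bar x_j=(x_j+\dots+x_{j+p-1})/p$. For each $u$, let $\rho_{ju}$ be the least $\rho$ with $\bar x_j[u,\rho]\ge1-1/p$, and let $s_{ju}$ be a smallest site in $B(u,\rho_{ju})$.
> 4. Let $P_j(S)=\sum_u\mathrm{size}(s_{ju})\,[S\cap B(u,\rho_{ju})=\emptyset]$, with window $j,\dots,j+p-1$. Compute the sets $T_i$ by Lemma 1.
> 5. List the sites of $T_1,T_2,\dots$ in turn. Directly after $T_{j+p-1}$, insert the set $F_j$ of Claim 2 below. Also insert the *repair site* $s_{ju}$ for each $u$ whose ball $B(u,\rho_{ju})$ misses $T_j\cup\dots\cup T_{j+p-1}$.
> 6. Skip repeated sites, append the unused sites, and return the list.

*Figure 2: The incremental $k$-medians algorithm.*

**Guarantee 1.** *The algorithm is deterministic and runs in time polynomial in $p$ and the input size. For every $k$ with $\mathrm{lp}(k)<\infty$, its ordering has a prefix of distance at most $\mathrm{lp}(k)$ and size at most*

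$$k\left[e\,\frac{p+1}{p-1}\,\ln N(k)+O(p\ln p)\right].$$

*In particular, with $p=2+\lceil\sqrt{\ln n}\,\rceil$ the ordering is $(1,(e+o(1))\ln n)$-competitive.*

**Proof:** The number of phases is polynomial, so the running time is too. We use $r^p<e$ and $\sum_{h\le i}k_h\le(p+1)k_i$ throughout. The solution $\bar x_j$ has distance at most $\mathrm{lp}(k_j)$ and size at most $ek_j$. Each site it uses has size at most $ek_j$.

**Claim 1:** $\mu(P_j)\le2e^2k_j$.

The ball $B(u,\rho_{ju})$ holds at least half of $u$'s assignment in $\bar x_j$. Hence

$$\sum_u\mathrm{size}(s_{ju})\le2\sum_{s,u}\bar x_j(s,u)\,\mathrm{size}(s)\le2e\Delta k_j.$$

In the unweighted case the left side equals $n$. In both cases it is at most $2eN(k_j)k_j$.

Each phase $i$ in the window has $L_i\ge\max\{0,\ln N(k_j)-1\}$, and the numbers $x_i[u,\rho_{ju}]$ sum over the window to at least $p-1$. So each ball is missed with probability at most $e/N(k_j)$. This proves the claim.

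**Claim 2:** *One can compute a set $F_j$ of size $O(k_j\ln p)$ with $\sum_u\min\{\mathrm{dist}(F_j,u),\rho_{ju}\}\le\mathrm{lp}(k_j)$.*

Let $\tau=2\lceil\log_2p\rceil$. The inequality $e^{-\tau w}\le1-w$ holds at $w=0$ and at $w=1-1/p$, so by convexity it holds in between. For $\rho<\rho_{ju}$, a sample of $\tau\bar x_j$ therefore misses $B(u,\rho)$ with probability at most $1-\bar x_j[u,\rho]$. By (1), the expected sum of capped distances is at most $\mathrm{dist}(\bar x_j)$. Lemma 1, with one phase and this one penalty, gives $F_j$ of size at most $(\tau+1)ek_j$. This proves the claim.

Now fix $k$. Let $j$ be the first index with $k_j\ge k$, or let $j=J$ if $k>k_J$. Since $\mathrm{lp}(k_J)$ is the least possible distance, in either case

$$k_j<rk,\qquad \mathrm{lp}(k_j)\le\mathrm{lp}(k),\qquad N(k_j)\le N(k).$$

Put $i=j+p-1$, so that $k_i<ek$. Consider the prefix ending with the insertions after $T_i$. It contains $F_j$ and meets every ball $B(u,\rho_{ju})$. By Claim 2 its distance is at most $\mathrm{lp}(k_j)$.

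It remains to bound the size of this prefix. The sets $F_1,\dots,F_j$ contribute $O(pk\ln p)$. By Lemma 1 and Claim 1, the repair sites contribute at most $2e^2\sum_{h\le i}k_h=O(pk)$. The sets $T_1,\dots,T_i$ contribute at most $\sum_{h\le i}\mathrm{size}(y_h)+O(pk)$.

Finally, $L_{i-d}\le\ln N(k)+1+d/p$, while $\sum_{d\ge0}r^{-d}=p+1$ and $\sum_{d\ge0}dr^{-d}=p(p+1)$. Therefore

$$\sum_{h\le i}\mathrm{size}(y_h)\le\frac{k_i}{p-1}\sum_{d\ge0}r^{-d}\Big(\ln N(k)+1+\frac dp\Big)\le ek\,\frac{p+1}{p-1}\,(\ln N(k)+2).\qquad\square$$

## 3 Bounded-Range K-Medians Algorithm

In this section the sites are unweighted, and we are given $0<D_{\min}\le D_{\max}\le n^\lambda D_{\min}$.

**The bidding program.** A *$\lambda$-profile* consists of rationals $0<a_1<\dots<a_J$ and $0=z_1\le\dots\le z_J\le\lambda$. Think of solution $j$ as having size $a_j$ and distance $n^{-z_j}$. Put

$$g_{1j}=1,\qquad g_{ij}=\min\{1,\ z_j-z_{i-1}\}\quad(2\le i\le j).$$

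The *value* of the profile is the optimum of the following linear program.

$$\text{minimize }\gamma\quad\text{subject to}\quad\begin{cases}\sum_b a_b\,t_j(b)\le\gamma a_j&(\forall j)\\ \sum_{b\ge i}t_j(b)\ge g_{ij}&(\forall i\le j)\\ 0\le t_1(b)\le\dots\le t_J(b)&(\forall b).\end{cases}\tag{2}$$

Define $\beta(\lambda)$ to be the supremum of the values of all $\lambda$-profiles. We write $t_0(b)=0$.

Informally, $t_j(b)\ln n$ is the rate at which solution $b$ has been sampled when target $j$ is due. Sampling at total rate $g\ln n$ reaches all but an $n^{-g}$ fraction of the elements. The middle constraint says that the elements not reached by solutions $i,i+1,\dots$ are either absent or few enough to leave at the distances of solution $i-1$.

**Lemma 2.** *For all $\lambda\ge0$ we have $\beta(\lambda)\le e$, and $\beta(\lambda)\to e$ as $\lambda\to\infty$. For $0\le\lambda\le1$,*

$$\beta(\lambda)=\frac{1+\lambda+2\sqrt{1-\lambda+\lambda^2}}3.$$

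The proof is in the Appendix. For small $\lambda$ the formula gives $1+\lambda^2/4+O(\lambda^3)$, so a rough estimate of $D$ is nearly as good as the true value.

**Algorithm Derivation and Analysis.** The algorithm, shown in Figure 3, computes the profile of its instance and samples as (2) prescribes. We assume $n\ge16$. We also assume $\mathrm{lp}(n)\le D_{\max}$, since otherwise no target in the range is attainable.

> **input:** an unweighted instance, $D_{\min}$, $D_{\max}$, and $\epsilon\in(0,1]$.
>
> 1. Let $p=\lceil\sqrt{\log_2n}\,\rceil$ and $r=1+1/p$. Let $k_1<k_2<\cdots$ be those numbers $1,r,r^2,\dots$ at which lp is at most $D_{\max}$. Let $J$ be the first index with $k_J\ge n$.
> 2. For $j\le J$, let $x_j$ attain $\mathrm{lp}(k_j)$, and let $D_j=\max\{\mathrm{lp}(k_j),D_{\min}\}$.
> 3. Let $L=\lceil\log_2n\rceil$. Solve (2) for $a_j=k_j$ and $z_j=\lfloor\log_2(D_1/D_j)\rfloor/L$.
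> 4. Choose a rational $\Lambda\in[L\ln2,\ \ln n+1]$. Set $y_j=\Lambda\sum_b(t_j(b)-t_{j-1}(b))\,x_b$.
> 5. Let $P_j(S)=\sum_u\min\{\mathrm{dist}(S,u),2D_j\}/D_j$, with window $1,\dots,j$. Compute the sets $T_j$ by Lemma 1.
> 6. Return $T_1,F_1,T_2,F_2,\dots$, with $F_j$ as in the proof below. Skip repeated sites and append the unused ones.

*Figure 3: The bounded-range $k$-medians algorithm.*

**Guarantee 2.** *The algorithm is deterministic and runs in polynomial time. Suppose $D_{\max}/D_{\min}\le n^\lambda$. For every $D\in[D_{\min},D_{\max}]$ and every $k$ with $\mathrm{lp}(k)\le D$, its ordering has a prefix of distance at most $(1+\epsilon)D$ and size at most*

$$k\left[\beta(\lambda)\ln n+O\Big(\sqrt{\ln n}\,\ln\frac{\ln n}{\epsilon}\Big)\right].$$

**Proof:** By convexity, for $\tau\ge0$ and $w\in[0,1]$,

$$e^{-\tau w}\le e^{-\tau}+(1-w).\tag{3}$$

We first show that $\mu(P_j)\le2(J+1)$. Fix $j$, and put $\tau_b=\Lambda t_j(b)$ and $\sigma_i=\sum_{b>i}\tau_b$. Then $y_1+\dots+y_j=\sum_b\tau_bx_b$.

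Fix a ball $B(u,\rho)$, and let $w_b=x_b[u,\rho]$ and $\Pi_i=\prod_{b\le i}e^{-\tau_bw_b}$. The first $j$ samples miss the ball with probability at most $\Pi_J$. By (3) and $\Pi_{i-1}\le1$, we have $\Pi_i\le e^{-\tau_i}\Pi_{i-1}+(1-w_i)$. Hence

$$\Pi_J\le e^{-\sigma_0}+\sum_{i=1}^J(1-w_i)\,e^{-\sigma_i}.$$

Integrate over $\rho\in[0,2D_j]$ and sum over $u$. By (1),

$$D_j\,\mu(P_j)\le2nD_j\,e^{-\sigma_0}+\sum_{i=1}^J\min\{D_i,\,2nD_j\}\,e^{-\sigma_i}.$$

Each of these $J+1$ terms is at most $2D_j$:

- For the first term, $\sigma_0\ge\Lambda g_{1j}\ge\ln n$.
- For $i\ge j$, we have $D_i\le D_j$.
- For $i<j$, we have $\sigma_i\ge\Lambda\min\{1,z_j-z_i\}$ and $L(z_j-z_i)\ge\log_2(D_i/D_j)-1$. So $e^{-\sigma_i}\le\max\{1/n,\ 2D_j/D_i\}$.

This proves the bound on $\mu(P_j)$. By Lemma 1, the set $S_j=T_1\cup\dots\cup T_j$ has $P_j(S_j)\le2J(J+1)$.

Next choose an integer $\tau=O(\ln(2J/\epsilon))$ with $2J(J+1)e^{-\tau}<\epsilon$. By (1) and (3), a sample $R$ of $\tau x_j$ satisfies

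$$E[P_j(S_j\cup R)]\le e^{-\tau}P_j(S_j)+\mathrm{dist}(x_j)/D_j<1+\epsilon.$$

Apply Lemma 1 with one phase to the penalty $S\mapsto P_j(S_j\cup S)$. This gives a set $F_j$ of at most $\tau k_j+1$ sites with $P_j(S_j\cup F_j)<1+\epsilon\le2$. An element at its cap would contribute 2 by itself, so there is none. Thus $\mathrm{dist}(S_j\cup F_j)<(1+\epsilon)D_j$.

The profile in step 3 is a $\lambda$-profile, so the prefix ending with $F_j$ has size at most

$$\Lambda\beta(\lambda)k_j+\sum_{h\le j}(\tau k_h+2)\le\big[\Lambda\beta(\lambda)+(\tau+2)(p+1)\big]k_j.$$

Given $D$ and $k$, we may assume $k\le n$, since $\mathrm{lp}(n)$ is the least possible distance. The first index $j$ with $k_j\ge k$ has $k_j<rk$ and $D_j\le D$. The guarantee follows from $J=O(p\ln n)$ and $\beta(\lambda)\le e$. $\square$

## 4 Lower Bounds by Label Cover

In this section we show that no polynomial-time algorithm beats program (2), unless P = NP.

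A *label-cover* instance is a bipartite multigraph with an alphabet $\Sigma$ and a partial map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. A labeling of the vertices satisfies $f$ if $\pi_f$ maps the label of its left end to the label of its right end. Let $M$ bound both the instance size and $|\Sigma|$. A *yes-instance* has a labeling that satisfies every edge. In a *no-instance*, every labeling satisfies at most a $(\log M)^{-4}$ fraction of the edges.

**Lemma 3 (Dinur and Steurer [4, Corollary 1.4]).** *It is NP-hard to distinguish yes-instances from no-instances.*

We also need the following construction. For completeness, the Appendix gives a proof.

**Lemma 4 (Naor, Schulman and Srinivasan [10]).** *Fix $d\ge2$. Let $|X|=O(M)$ and $\ell=\Theta(\log M)$. In time polynomial in $M$, one can construct a family $\mathcal H_\ell$ of at most $e^{\ell/(d-1)}M^{o(1)}$ functions $X\to[d]$ with the following property. Given at most $\ell$ points of $X$ and one forbidden value at each, some function in the family avoids all the forbidden values.*

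The next lemma places $J$ hard set-cover instances on common elements.

**Lemma 5.** *Fix positive integers $a_1,\dots,a_J$, a rational $\eta\in(0,1)$, and a finite set $G$ of rationals in $(0,1]$. Let $K$ be any sufficiently large integer constant, and put $n=M^K$. From a label-cover instance with $q$ edges and $M$ large, one can construct in polynomial time sites of types $1,\dots,J$, a set $U_g$ of $o(n^g)$ elements for each $g\in G$, and a relation "$s$ covers $u$", such that:*

1. *In a yes-instance, for each type $b$, some $a_bq$ sites of type $b$ cover all the sets $U_g$.*
2. *In a no-instance, if a set with $m_b$ sites of each type $b$ covers $U_g$, then*
$$\sum_b\frac{m_b}{a_bq}\ge(1-\eta)\,g\ln n.$$

**Proof:** Let $d=\lceil2/\eta\rceil$. Give each left vertex $v$ exactly $a_b\deg(v)$ *slots* of type $b$, so there are $a_bq$ such slots in all. A site of type $b$ is a pair consisting of a type-$b$ slot and a label.

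A *test* of type $b$ consists of a right vertex $w$, edges $f_1,\dots,f_d$ at $w$, and, for each $i$, a type-$b$ slot of the left end of $f_i$. Repetitions are allowed. A *block* consists of one test of each type. There are at most $(a_{\max}M^2)^{dJ}\le M^{3dJ}$ blocks, where $a_{\max}=\max_b a_b$.

For $g\in G$, choose an integer $\ell$ with $0\le\ell-(1-\eta)gd\ln n\le2$. Take $\mathcal H_\ell$ from Lemma 4 with $X=[J]\times\Sigma$. The elements of $U_g$ are the pairs $(\text{block},h)$ with $h\in\mathcal H_\ell$. Since $(1-\eta)d/(d-1)\le1-\eta/2$,

$$|U_g|\le M^{3dJ+1}\,n^{(1-\eta/2)g},$$

which is $o(n^g)$ for large $K$.

A type-$b$ site with label $\sigma$ *covers* $(\text{block},h)$ if, for some $i$, its slot is the $i$th slot of the block's type-$b$ test and $h(b,\pi_{f_i}(\sigma))=i$.

*Part 1.* Take a satisfying labeling. In each type-$b$ slot, choose the site that carries the label of the slot's vertex. Given an element $(\text{block},h)$, let $\sigma'$ be the label of the right vertex of its type-$b$ test. The site chosen in slot number $h(b,\sigma')$ of that test covers it.

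*Part 2.* Suppose $S$ has $\sum_bm_b/(a_bq)\le\ell/d$. We find an element of $U_g$ that $S$ does not cover. The *list* of a slot is the set of labels that $S$ uses in it.

Draw a block at random, with independent tests. In each test, choose $w$ with probability proportional to its degree, then the edges uniformly at $w$, then the slots uniformly, all independently. Each $f_i$ is a uniform edge, so each slot is uniform among the slots of its type. The total length of the block's $dJ$ lists therefore has expectation at most $\ell$. By Markov's inequality, it is at most $\ell$ with probability at least $1/(\ell+1)$.

Say that positions $i\ne i'$ of a test *clash* if both lists have length at most $\ell$ and they contain labels $\sigma,\sigma'$ with $\pi_{f_i}(\sigma)=\pi_{f_{i'}}(\sigma')$. To bound the probability of this for type $b$, label the graph at random as follows.

- Each left vertex picks a random type-$b$ slot of its own, and takes a random label from its list.
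- Each right vertex picks a random incident edge $f$, a random type-$b$ slot of the left end of $f$, and a random label $\sigma$ from its list. It takes the label $\pi_f(\sigma)$.

When a list is empty or $\pi_f(\sigma)$ is undefined, use any label. A uniform edge, together with the choices of its two ends, is distributed like positions $i,i'$ of a random test. So it is satisfied with probability at least $\Pr[\text{clash}]/\ell^2$. In a no-instance it follows that $\Pr[\text{clash}]\le\ell^2(\log M)^{-4}$.

Since $\ell=O(\log M)$, we have $Jd^2\ell^2(\log M)^{-4}<1/(\ell+1)$ for large $M$. Hence some block has total list length at most $\ell$ and no clash.

In that block, for each type $b$, position $i$, and label $\sigma$ in the corresponding list, forbid the value $i$ at the point $(b,\pi_{f_i}(\sigma))$, if this point is defined. At most $\ell$ points are involved. As there is no clash, each has just one forbidden value. Some $h\in\mathcal H_\ell$ avoids them all, and $S$ does not cover $(\text{block},h)$. $\square$

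**Theorem 1.** *Fix $\lambda\ge0$, $c\ge1$ and $0<\gamma<\beta(\lambda)$. Suppose a polynomial-time algorithm takes any unweighted instance with $n$ large and any range with $D_{\max}/D_{\min}\le n^\lambda$, and returns an ordering that is $(c,\gamma\ln n)$-competitive on the range. If the algorithm is deterministic then P = NP. If it is randomized then NP = RP.*

**Proof:** We may assume $c$ is an integer. Choose a $\lambda$-profile and a rational $\eta\in(0,1)$ such that the profile's value exceeds $(\gamma+\eta)/(1-\eta)$. Scale the $a_j$ to integers. Apply Lemma 5 with $G$ the set of positive $g_{ij}$, choosing $K$ so that every $Kz_j$ is an integer. Let $D_j=n^{-z_j}$, and take the range $[D_J,D_1]$.

The sites are those of Lemma 5. For each $i\le j$ with $g_{ij}>0$, make a separate copy $U_{ij}$ of $U_{g_{ij}}$. For $u\in U_{ij}$ define

$$\mathrm{dist}(s,u)=\begin{cases}0&\text{if $s$ has type at least $i$ and covers $u$,}\\2cD_j&\text{otherwise.}\end{cases}$$

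So far there are $o(n)$ elements. Add elements at distance 0 from every site until there are exactly $n$.

Run the algorithm, and let $S_j$ be the shortest prefix of distance at most $cD_j$. Fix integers $\theta_j$ with

$$\gamma a_jq\ln n+1\le\theta_j\le(\gamma+\eta)a_jq\ln n.$$

Accept if every $S_j$ exists and $|S_j|\le\theta_j$.

*Yes-instances are accepted.* The $a_bq$ sites of type $b$ from Lemma 5 serve $U_{ij}$ at distance 0 when $i\le b$. When $i>b$, they serve it at total distance

$$2cD_j|U_{ij}|=o(D_j\,n^{z_j-z_{i-1}})=o(D_{i-1})=o(D_b).$$

So $\mathrm{opt}(a_bq)\le D_b$ for large $M$, and the algorithm's guarantee gives $|S_b|\le\gamma a_bq\ln n$.

*No-instances are rejected.* Suppose all the $S_j$ exist. They are nested, since the $D_j$ are non-increasing. Define

$$t_j(b)=\frac{\text{number of type-$b$ sites in }S_j}{(1-\eta)\,a_bq\ln n}.$$

As $\mathrm{dist}(S_j)<2cD_j$, the sites of type at least $i$ in $S_j$ cover $U_{ij}$. Lemma 5 then gives $\sum_{b\ge i}t_j(b)\ge g_{ij}$. If we accepted, $t$ would be feasible for (2) with objective $(\gamma+\eta)/(1-\eta)$. This contradicts the choice of the profile.

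For a randomized algorithm, make $O(Jm^2)$ independent runs and compare the average of $|S_j|$ with $\theta_j$. Since $|S_j|\le m$, Chebyshev's inequality shows that yes-instances are accepted with probability at least $2/3$. No-instances are never accepted, because (2) is linear and the argument above applies to the average of the vectors $t$. In both cases Lemma 3 completes the proof. $\square$

**Corollary 1.** *Fix $c\ge1$ and $0<\gamma<e$. Unless P = NP, no deterministic polynomial-time algorithm returns a $(c,\gamma\ln n)$-competitive ordering for every unweighted instance with $n$ large. Unless NP = RP, no randomized one does. For $c=1$, this holds even for metric instances and even on a given range with $D_{\max}=2D_{\min}$.*

**Proof:** By Lemma 2, some $\lambda$ has $\beta(\lambda)>\gamma$. A competitive ordering is competitive on every range, so Theorem 1 applies.

For $c=1$, the distances in that proof lie in $[0,2]$. Replace each distance $\delta$ by $1+\delta/2$, and put distinct sites, and likewise distinct elements, at distance 1. This is a metric. A set had distance at most $D_j$ before exactly when it now has distance at most $n+D_j/2$, and these targets lie in $[n,2n]$. $\square$

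The last sentence of the corollary shows that the factor $1+\epsilon$ in Guarantee 2 cannot be removed unless P = NP.

## Appendix

**Proof of Lemma 2.** The first two parts are the bounds for randomized bidding from [3], restated for program (2).

*The upper bound $e$.* Put $a_{J+1}=\infty$. Let $t_j(b)$ be the integral of $d\kappa/\kappa$ over $[a_b,a_{b+1})\cap[0,ea_j]$. This is non-decreasing in $j$, and

$$\sum_{b\ge j}t_j(b)=\int_{a_j}^{ea_j}\frac{d\kappa}\kappa=1,\qquad\sum_ba_bt_j(b)\le\int_0^{ea_j}d\kappa=ea_j.$$

*The limit.* For $\lambda\ge J-1$, take $a_j=j+1$ and $z_j=j-1$, so that $g_{jj}=1$. Let $(t,\gamma)$ be feasible. Put $\delta_l(b)=t_l(b)-t_{l-1}(b)$ and $C_l=\sum_ba_bt_l(b)$, so that $C_l\le\gamma(l+1)$.

Multiply the constraint $\sum_{l\le j\le b}\delta_l(b)\ge1$ by $e\ln\frac{j+1}j$ and sum over $j$. Using $e\ln w\le w$,

$$e\ln(J+1)\le\sum_{l\le b}\delta_l(b)\,e\ln\frac{b+1}l\le\sum_l\frac{C_l-C_{l-1}}l=\frac{C_J}J+\sum_{l<J}\frac{C_l}{l(l+1)}\le\gamma\Big(1+\sum_{l\le J}\frac1l\Big).$$

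So $\gamma\ge e-o(1)$ as $J\to\infty$.

*The formula.* For $\lambda=0$ every profile has value 1. So let $0<\lambda\le1$, and let $\gamma^*$ be the claimed value. Then $\gamma^*>1$ and $3(\gamma^*)^2=2(1+\lambda)\gamma^*+(1-\lambda)^2$. This equation says that the quadratic

$$\psi(a)=\gamma^*(a^2-a+1)-a-\lambda a(a-1)$$

has discriminant zero. Its leading coefficient $\gamma^*-\lambda$ is positive. So $\psi\ge0$ everywhere, and $\psi$ vanishes at $a^*=\sqrt{\gamma^*/(\gamma^*-\lambda)}>1$.

For the lower bound, take the profile with sizes $1,a$ and $z_2=z\le\lambda$. Write $t=t_1(1)$. Feasibility gives $\gamma\ge t+a(1-t)$ and $\gamma a\ge t+az$. Adding $a-1$ times the second inequality to the first,

$$\gamma\,(a^2-a+1)\ge a+za(a-1).$$

Letting $a\to a^*$ and $z\to\lambda$ through rationals gives $\beta(\lambda)\ge\gamma^*$.

For the upper bound, take any $\lambda$-profile, scaled so that $a_1=1$. For $b\ge2$ let

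$$\delta_b=z_b-z_{b-1},\qquad\phi_b=\min\Big\{1,\frac{\gamma^*-1}{\lambda(a_b-1)}\Big\},$$

and let $\phi_1=1$. Define

$$t_j(1)=1-\sum_{b\ge2}\phi_b\delta_b,\qquad t_j(b)=\delta_b\ \ (2\le b\le j),\qquad t_j(b)=\phi_b\delta_b\ \ (b>j).$$

Since $\sum_b\delta_b\le\lambda\le1$, the last two constraints of (2) hold. Since $\phi_b$ is non-increasing in $b$,

$$\sum_ba_bt_j(b)=1+\sum_{b\ge2}\phi_b\delta_b(a_b-1)+\sum_{2\le b\le j}(1-\phi_b)\delta_ba_b\le\gamma^*+\lambda(1-\phi_j)a_j.$$

If $\phi_j=1$, the right side is at most $\gamma^*a_j$. Otherwise it equals $\gamma^*a_j-\psi(a_j)/(a_j-1)$, which is again at most $\gamma^*a_j$. $\square$

**Proof of Lemma 4.** Identify $X$ with $\{1,\dots,|X|\}$. The product of the pairwise differences of at most $\ell$ points has at most $\ell^2\log_2|X|$ prime factors. So the points have distinct residues modulo some prime below $Z=\ell^{O(1)}$. Let $\kappa=\lceil\log_2\ell\rceil$ and $\ell'=\lceil\ell/\kappa\rceil$. The set $\{0,\dots,Z-1\}$ can be cut into $\kappa$ intervals, each holding at most $\ell'$ of these residues.

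First build a family $\mathcal H'$ on $\{0,\dots,Z-1\}$ that handles up to $\ell'$ points. There are at most $(Zd+1)^{\ell'}=2^{O(\ell)}$ requirements, which is polynomial in $M$. A random function meets each with probability at least $\theta=(1-1/d)^{\ell'}$. By conditional expectations we can find a function meeting a $\theta$ fraction of those not yet met. After $O(\ell/\theta)$ functions, none remains.

A member of $\mathcal H_\ell$ is specified by a prime below $Z$, a cut into $\kappa$ intervals, and a member of $\mathcal H'$ for each interval. It reduces its argument modulo the prime and applies the function for the interval containing the residue. This family has the required property. Its size is at most

$$Z\,(Z+1)^\kappa\,O(\ell/\theta)^\kappa\le\Big(\frac d{d-1}\Big)^{\ell}\ell^{O(\log\ell)}\le e^{\ell/(d-1)}M^{o(1)}.\qquad\square$$
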